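# The Exact Price of a Linear Reparametrization under the Unified Parametric Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

The unified parametric assumption of Riabinin, Khaled and Richtárik requires the negative gradient to point toward the nearest member of a set of minimizers. Which member is nearest depends on the coordinates. We ask what remains of the theory if the assumption holds only after an unknown linear change of variables. For smooth objectives, with progress measured by function values, we determine the minimax rate up to a constant factor. If the unknown metric has condition number $\kappa>1$, the optimal error after $K$ queries is $\Theta(K^{-1/\nu})$, where
$$\nu=1+\frac{(\sqrt\kappa-1)^2}{2c_1\sqrt\kappa}$$
and $c_1$ is the alignment constant. The conditioning of the coordinates therefore enters the *exponent* of the rate. Gradient descent with a linear warm-up attains this rate, and no randomized first-order method improves on it. We also show that, under the original assumption, every non-scalar preconditioner loses the $1/K$ rate. Undamped Adam with bounded steps can need $2^{\Omega(\sqrt d)}$ iterations to halve the loss in dimension $d$.

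## 1 Introduction

The parameters of a learning problem have no canonical units. Rescaling a layer or whitening the inputs composes the loss with a linear map. Convex optimization tolerates such changes, because convexity is preserved and only the constants in the rates are affected.

Riabinin et al. (2025) replace convexity by an inequality involving the Euclidean projection onto a set $\tilde S$ of minimizers. They prove an $O(1/K)$ rate, up to a neighborhood, for gradient descent on smooth objectives. Their theorems use the same metric for the projection and for the algorithm. Their ResNet experiment, however, tests the inequality along a trajectory of Adam, which rescales the coordinates. This suggests a question: *what does the assumption guarantee if we do not know the coordinates in which it holds?*

**Problem statement.** We minimize $f:\mathbb R^d\to\mathbb R$ starting from a point $x^0$. An algorithm makes $K$ adaptive, possibly random, queries to $(f,\nabla f)$ and returns a point $\hat x$. The basic example is gradient descent,
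$$x^{k+1}=x^k-\gamma^k\nabla f(x^k).$$
We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A^2=\langle Ax,x\rangle$ and $u_+=\max\{u,0\}$.

**The assumption in an unknown metric.** We work under the following two conditions.

**Assumption 1.1.** The gradient of $f$ is $L$-Lipschitz, and $f$ attains its minimum $f^\star$ on a nonempty set $S$.

**Assumption 1.2.** Let $c_1\in(0,1]$, $c_2\ge0$, $\kappa\ge1$ and $R>0$. There are a nonempty closed set $\tilde S\subseteq S$ with $\operatorname{dist}(x^0,\tilde S)\le R$, and a symmetric matrix $A\succ0$ of condition number at most $\kappa$, such that
$$\langle\nabla f(x),x-p\rangle\ \ge\ c_1\big(f(x)-f^\star\big)-c_2 \tag{1}$$
for all $x\in\mathbb R^d$ and all $p\in\arg\min_{y\in\tilde S}\|x-y\|_A$.

For $A=I$ this is the assumption of Riabinin et al. with progress function $P=f-f^\star$. The algorithm may know all the scalar parameters, including $f^\star$. It is not given $A$ or $\tilde S$.

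**Our contributions.** We prove a convergence theorem for gradient descent under Assumption 1.2 (Theorem 2.1). For $c_2=0$ and every $\kappa>1$, we match it by a lower bound for all randomized algorithms, with no logarithmic gap (Theorem 2.2). We then show that the same slowdown affects preconditioned and adaptive methods when $A=I$, even if $\tilde S=S$ is a hyperplane (Section 2.3).

### 1.1 Brief literature review

**Alignment with minimizers.** For a singleton $\tilde S$ and $c_2=0$, condition (1) is quasar-convexity (Hardt et al., 2018). Its optimal deterministic rate is $K^{-2}$ up to logarithms (Hinder et al., 2020). For $\tilde S=S$, $A=I$ and $c_2=0$, it is the aiming condition of Liu et al. (2023). Gupta and Wojtowytsch (2024) and Hermant (2026) obtain acceleration under related Euclidean conditions. Gruntkowska et al. (2026) formulate an alignment condition in a general metric, which their algorithm also uses. We know of no earlier rate for (1) with a general target set and an unknown metric.

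**Lower bounds.** Gradient descent is known to be optimal for finding stationary points (Carmon et al., 2020). Sharp lower bounds are also known under Polyak–Łojasiewicz conditions (Yue et al., 2023; Masiha et al., 2026). Those problems are defined through the gradient norm, whereas (1) constrains the gradient's direction everywhere. We borrow the product coupling in our chain function from Carmon et al. We also use the standard method of hiding a chain by a rotation (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2017; Carmon et al., 2020). The new part of our construction is a metric and a target set for which such a chain satisfies (1).

**Conditioning.** The largest angle between a vector and its image under a positive definite matrix is classical (Kantorovich, 1948; Gustafson, 1968). It determines the contraction factor of steepest descent on quadratics. Here it determines a polynomial exponent.

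## 2 Main Theory & Results

We begin with the meaning of Assumption 1.2, then state the minimax rate, and finally turn to specific methods. All proofs are in the appendix.

### 2.1 Discussion of Assumption 1.2

Suppose that $f_0$ satisfies (1) in the Euclidean metric with target set $\tilde S_0$, and let $B$ be invertible. Then $f(x)=f_0(Bx)$ satisfies (1) with $A=B^\top B$, $\tilde S=B^{-1}\tilde S_0$ and the same $c_1,c_2$. Conversely, every function satisfying (1) arises in this way, with $B=A^{1/2}$. Assumption 1.2 thus describes exactly the linear reparametrizations of the original class.

**Role of the parameters $(\tilde S,A)$.** If $\tilde S$ is a singleton, the metric plays no role in (1). If $f$ is convex, (1) holds for every $p\in S$, so the metric again plays no role. The dependence on coordinates comes from allowing the reference minimizer of a nonconvex function to move.

To see what can go wrong, consider $u/w^2$ on the quadrant $u,w>0$. It satisfies (1) with respect to the line $\{u=0\}$, with $A=I$, $c_1=1$ and $c_2=0$. It also tends to zero along every ray from the origin. A descent method can therefore reduce the loss while moving away from the minimizers. The guaranteed gradient norm, $c_1f/\operatorname{dist}(x,\tilde S)$, then deteriorates.

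The size of this effect depends on the Kantorovich angle $\theta\in[0,\pi/2)$. We define it, and the exponent $\nu$, by
$$\cos\theta=\frac{2\sqrt\kappa}{1+\kappa},\qquad \nu=1+\frac{\sec\theta-1}{c_1}. \tag{2}$$

### 2.2 Main Convergence Theorems

**Theorem 2.1.** *Under Assumptions 1.1 and 1.2, gradient descent with stepsizes $\gamma^k=\frac{k+1}{KL}$, $k=0,\dots,K-1$, satisfies*
$$f(x^K)-f^\star\ \le\ LR^2\left(\frac{120\,\kappa}{c_1^2K}\right)^{1/\nu}+\frac{c_2}{c_1}.$$

The method needs only $L$ and $K$, and the neighborhood $c_2/c_1$ does not depend on $\kappa$. The proof uses (1) for just one nearest point per iterate.

**Theorem 2.2.** *Let $\kappa>1$ and $c_1\in(0,1]$. There are $c,C>0$, depending only on $\kappa$ and $c_1$, with the following property. Let $L,R>0$, $K\ge1$ and $d\ge CK^4$. For every randomized algorithm making $K$ queries, there is $f:\mathbb R^d\to\mathbb R$ satisfying Assumptions 1.1 and 1.2, with $x^0=0$, $c_2=0$ and compact $\tilde S$, such that*
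$$\Pr\Big[f(\hat x)-f^\star\ge c\,LR^2K^{-1/\nu}\Big]\ge\tfrac12 .$$

The hard function has two parts. In the first, the only descent direction that the oracle reveals makes the nearest target recede at the largest rate that $\theta$ allows. The second is a chain whose coordinates are revealed one per query.

The difficulty is to make the chain satisfy (1). In an unknown metric, the linear score that decides whether a target is nearest can be chosen independently of the visible direction toward that target. We choose the scores so that the projection performs a binary search for a coordinate along which the chain descends.

**Corollary 2.3.** *Fix $\kappa>1$ and $c_1\in(0,1]$, and let $c_2=0$. In unrestricted dimension, the minimax expected error after $K$ queries is $\Theta(LR^2K^{-1/\nu})$. Equivalently, as $\varepsilon\to0$, accuracy $\varepsilon$ costs $\Theta\big((LR^2/\varepsilon)^\nu\big)$ queries.*

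The constants depend on $\kappa$ and $c_1$, and we make no optimality claim at $\kappa=1$. The hard instances use a nonconvex set $\tilde S$, so the minimax rate for convex target sets is not settled here.

#### 2.2.1 Special Cases

For $c_1=1$, the minimax rate is $K^{-\cos\theta}$. Table 1 shows the effect of modest changes of variables.

*Table 1. Minimax rates for $f(x)=f_0(Bx)$ with $B$ unknown, $c_1=1$ and $c_2=0$.*

| Condition number $\sqrt\kappa$ of $B$ | Error after $K$ queries | Queries for accuracy $\varepsilon$ |
|---|---|---|
| $2$ | $K^{-4/5}$ | $\varepsilon^{-5/4}$ |
| $3$ | $K^{-3/5}$ | $\varepsilon^{-5/3}$ |
| $10$ | $K^{-20/101}$ | $\varepsilon^{-5.05}$ |

An algorithm that is told $B$ can undo it and obtain $O(1/K)$ in every row.

### 2.3 Extension to preconditioned and adaptive methods

**Problem formulation.** We now take $A=I$ and let the algorithm introduce the mismatch. The method
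$$x^{k+1}=x^k-\gamma^kH\nabla f(x^k),\qquad H\succ0,$$
is gradient descent on $f(H^{1/2}\,\cdot)$. With warm-up stepsizes, Theorem 2.1 gives it the rate $K^{-1/\nu}$, where $\kappa$ is the condition number of $H$. A single function of two variables shows that this is sharp.

**Theorem 2.4.** *Let $g,v\in\mathbb R^d$ be unit vectors at an angle $\varphi\in(0,\pi/2)$. Let $c_1\in(0,1]$ and $b=2c_1/(\sec\varphi-1)$. There is a function $f$ satisfying Assumptions 1.1 and 1.2 with $A=I$, $c_2=0$, $f^\star=0$, $x^0=-3v$, $R=3$ and $\tilde S=S$ a hyperplane, such that for all $r\ge3$*
$$f(-rv)=r^{-b},\qquad \nabla f(-rv)=\frac{b\,r^{-b-1}}{\cos\varphi}\,g,\qquad \operatorname{dist}(-rv,S)=r\sin\frac\varphi2 .$$
*If $\varphi\ge\pi/3$, then $L$ is bounded by an absolute constant.*

**Corollary 2.5.** *For every $H\succ0$ with condition number $\kappa>1$, there is such a function on which preconditioned gradient descent, with any bounded nonnegative stepsizes, has $f(x^K)=\Omega(K^{-1/\nu})$. If $\sum_k\gamma^k=\infty$, then $\operatorname{dist}(x^k,S)\to\infty$.*

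By *undamped Adam* we mean Adam (Kingma and Ba, 2015) with exact gradients, zero initial moments, no weight decay and no additive constant in the denominator.

**Corollary 2.6.** *For every $d\ge16$ there is such a function, with $L=O(1)$, on which sign descent and undamped Adam satisfy*
$$f(x^K)\ge(1+K\sqrt d)^{-8/\sqrt d}\,f(x^0)$$
*for all nonnegative stepsizes that change each coordinate by at most $1$ per step. Halving the loss takes these methods at least $(2^{\sqrt d/8}-1)/\sqrt d$ steps, while gradient descent needs $O(c_1^{-2})$.*

## 3 Impact Statement

This is a worst-case mathematical analysis. It identifies limits of an assumption and does not predict how an optimizer will behave on a particular network.

# Appendix

## A Proofs from Section 2.2

### A.1 Proof of Theorem 2.1

We use the Kantorovich inequality: if $A\succ0$ has condition number at most $\kappa$, then
$$\langle Ag,g\rangle\langle A^{-1}g,g\rangle\le\sec^2\theta\,\|g\|^4 .$$
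For any vectors $a,b$, the eigenvalues of $ab^\top+ba^\top$ are at least $\langle a,b\rangle-\|a\|\|b\|$. Take $a=A^{1/2}g$ and $b=A^{-1/2}g$, and evaluate the quadratic form at $A^{1/2}v$. This gives
$$-2\langle Ag,v\rangle\langle g,v\rangle\le(\sec\theta-1)\,\|g\|^2\|v\|_A^2 . \tag{3}$$

Rescale so that $L=R=1$ and $I\preceq A\preceq\kappa I$. Put
$$q=\nu-1,\qquad g_k=\nabla f(x^k),\qquad \varepsilon_k=f(x^k)-f^\star-\frac{c_2}{c_1},\qquad \Delta_k=\varepsilon_k-\varepsilon_{k+1}.$$
Smoothness gives $\varepsilon_0\le\frac12$ and $\Delta_k\ge\gamma^k(1-\gamma^k/2)\|g_k\|^2$. Since $\gamma^k\le1$,
$$\gamma^k\|g_k\|^2\le(1+\gamma^k)\Delta_k\le2\Delta_k. \tag{4}$$
We may assume $\varepsilon_K>0$. Then $a_k=\log(1/\varepsilon_k)$ is nonnegative and nondecreasing.

*Growth of the distance.* Let $p^k$ be an $A$-nearest point of $\tilde S$ to $x^k$, and put $v_k=x^k-p^k$. By (1), $\langle g_k,v_k\rangle\ge c_1\varepsilon_k>0$. Hence (3) and (4) give
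$$\|v_{k+1}\|_A^2\le\|v_k-\gamma^kg_k\|_A^2\le\|v_k\|_A^2\Big(1+q(1+\gamma^k)\frac{\Delta_k}{\varepsilon_k}\Big)+2\kappa\Delta_k .$$
Let $E_k=\|v_k\|_A^2+2\kappa\varepsilon_k$, so that $E_0\le2\kappa$. Since $\Delta_k/\varepsilon_k\le a_{k+1}-a_k$,
$$E_{k+1}\le E_k\exp\big(q(1+\gamma^k)(a_{k+1}-a_k)\big).$$
It follows that $E_k\le2\kappa e^{qW}\varepsilon_k^{-q}$ for all $k\le K$, where
$$W:=\sum_{k=0}^{K-1}\gamma^k(a_{k+1}-a_k)=a_K-\frac1K\sum_{k=0}^{K-1}a_k\ \ge0 .$$

*Decrease of the loss.* By Cauchy–Schwarz, $c_1^2\varepsilon_k^2\le\|g_k\|^2E_k$. Together with (4), this gives
$$\varepsilon_{k+1}^{-\nu}-\varepsilon_k^{-\nu}\ \ge\ \varepsilon_k^{-q}\,\frac{\Delta_k}{\varepsilon_k^2}\ \ge\ \gamma^kM,\qquad M:=\frac{c_1^2e^{-qW}}{4\kappa}\le1 .$$
Summing, $\varepsilon_k^{-\nu}\ge1+M\frac{k(k+1)}{2K}\ge M\frac{(k+1)^2}{4K}$. Equivalently,
$$\nu a_k\ge\log\frac{c_1^2K}{16\kappa}-qW+2\log\frac{k+1}K .$$
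Average over $k=0,\dots,K-1$ and use $K!\ge(K/e)^K$:
$$\nu(a_K-W)\ge\log\frac{c_1^2K}{16\kappa}-qW-2 .$$
Since $\nu-q=1$ and $W\ge0$, we obtain $\varepsilon_K^\nu\le16e^2\kappa/(c_1^2K)\le120\kappa/(c_1^2K)$. ∎

### A.2 Proof of Theorem 2.2

Throughout, constants depend only on $\kappa$ and $c_1$. The unnumbered constants $c,C>0$ may change from line to line. Let $N=2^n$ satisfy $K<N\le2K$, and set
$$\lambda=\frac{\sec\theta-1}2,\qquad\mu=\tan\frac\theta2,\qquad\beta=\frac{c_1}{2\lambda},\qquad A_0=\begin{pmatrix}1&-\sin\theta\\-\sin\theta&1\end{pmatrix}.$$
Then $\nu=1+1/\beta$, and $A_0$ has condition number $\kappa$.

We use the convex hinge $\chi(u)=\int_0^u\min\{1,r_+\}\,dr$. It vanishes for $u\le0$ and satisfies $u\chi'(u)\ge\chi(u)$. For $u>0$,
$$\chi(u)=m(u)\chi'(u),\qquad\text{where } m(u)=\max\{u/2,\ u-1/2\}.$$

#### Step 1. A receding target in the plane

Consider the line $\Gamma(r)=(r,\ 3+1/\mu+\mu r)$. We have $A_0(1,\mu)^\top=\cos\theta\,(1,-\mu)^\top$ and $1-\mu^2=1/(1+\lambda)$. Therefore
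$$\|(t,s)-\Gamma(r)\|_{A_0}^2=m_0(r-r_*)^2+(\text{a term independent of }r), \tag{5}$$
where
$$m_0=\frac{\cos\theta}{1+\lambda},\qquad r_*=(1+\lambda)\big(1+t+\mu(3-s)\big).$$

Let $\rho(t)=(1+t)^{-\beta}$ for $t\ge0$ and $\rho(t)=1-\beta t$ for $t\le0$. This function is convex and decreasing. For a parameter $T\ge1$, define
$$\delta=\rho(T),\qquad\omega(s)=\chi(s-1)-\chi(-s-1),$$
$$u_1=\rho(t)-\delta-\omega(s),\qquad h(t,s)=\chi(u_1).$$
The gradient of $h$ is bounded by $C$ and is $C$-Lipschitz, uniformly in $T$.

**Lemma A.1.** *If $r\ge1/\beta$ and $r\ge\min\{r_*,T\}$, then*
$$\langle\nabla h(t,s),(t,s)-\Gamma(r)\rangle\ge c_1h(t,s)+\frac{c_1}2\min\{(u_1)_+,\delta\}^2 .$$

*Proof.* Both sides vanish if $u_1\le0$, so let $u_1>0$. Let $s_r\ge3$ be the second coordinate of $\Gamma(r)$. Then $\langle\nabla u_1,(t,s)-\Gamma(r)\rangle=\alpha+\alpha'$, where
$$\alpha=\rho'(t)(t-r),\qquad \alpha'=\omega'(s)(s_r-s).$$
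For $s\le0$ we have $\alpha'\ge|s|\chi'(|s|-1)\ge-\omega(s)$. For $0\le s\le3$ we have $\alpha'\ge0$. For $s\ge3$ we have $\alpha'\ge3-s\ge-\omega(s)$. Thus $\alpha'\ge-\omega(s)$ always, and $\alpha'\ge(-\omega(s))_+$ when $s\le3$.

We claim that
$$\alpha+\alpha'\ge c_1m(u_1)+\tfrac{c_1}2\min\{u_1,\delta\}. \tag{6}$$
If $t\le0$, then $\alpha=\beta(r-t)\ge\rho(t)$. If $r\ge T$, convexity gives $\alpha\ge\rho(t)-\rho(r)\ge\rho(t)-\delta$. In both cases
$$\alpha+\alpha'\ge u_1=m(u_1)+\tfrac12\min\{u_1,1\},$$
which implies (6).

Otherwise $t>0$ and $r\ge r_*$. Since $u_1>0$, we have $\omega(s)<1$ and so $s<3$. Hence $r-t\ge\lambda(1+t)$ and $\alpha\ge\beta\lambda\rho(t)=c_1m(\rho(t))$. The slopes of $m$ lie in $[\frac12,1]$, so
$$\alpha+\alpha'\ge c_1m\big(\rho(t)+(-\omega(s))_+\big)\ge c_1m(u_1+\delta)\ge c_1m(u_1)+\tfrac{c_1}2\delta .$$
This proves (6). Multiplying by $\chi'(u_1)\ge\min\{u_1,\delta\}$ gives the lemma. ∎

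#### Step 2. A chain with a binary search for descent directions

Each $i\in\{1,\dots,N-1\}$ is the midpoint of exactly one dyadic subinterval of $[0,N]$. Write the length of that interval as $2^{n_i}$, and set $w_i=4n_i^3$. Set also $w_N=4$. There are $N2^{-l}$ indices with $n_i=l$, so $\sum_iw_i\le CN$.

Let $\phi_i$ be the piecewise linear function through the points
$$(-\tfrac12,1),\quad(-\tfrac14,0),\quad(\tfrac14,0),\quad(\tfrac12,1),\quad(w_i-\tfrac12,1),\quad(w_i+\tfrac12,-1),$$
extended by constants. Fix two smooth nondecreasing functions:

- $\Psi$ equals $0$ on $(-\infty,\frac14]$ and $1$ on $[1,\infty)$.
- $\Phi$ equals $0$ on $(-\infty,-1]$, is constant on $[1,\infty)$, and has $\Phi'=1$ on $[-\frac12,\frac12]$.

For $y\in\mathbb R^N$, with the convention $y_0=1$, define
$$F(y)=C_0N-\sum_{i=1}^N\Big(\int_0^{y_i}\phi_i(r)\,dr+\Psi(y_{i-1})\Phi(y_i)\Big).$$
The $i$th integral is at most $w_i$, so we can choose $C_0$ such that $F\ge N$ everywhere. The partial derivatives are given by
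$$-\partial_iF=\phi_i(y_i)+\Psi(y_{i-1})\Phi'(y_i)+\Psi'(y_i)\Phi(y_{i+1}),$$
with the last term absent for $i=N$. The two coupling terms are nonnegative and vanish when $|y_i|\ge1$. Consequently $\|\nabla F\|_\infty\le C$, the gradient is $C$-Lipschitz, and
$$\begin{aligned}&\partial_iF=1&&\text{if } y_i\ge w_i+\tfrac12,\\&\partial_iF\le-1&&\text{if } y_i\le w_i-\tfrac12\text{ and either }|y_i|\ge\tfrac12\text{ or }y_{i-1}\ge1.\end{aligned} \tag{7}$$

The function $r\mapsto\int_0^r\phi_i-r\phi_i(r)$ is constant on each side of $[-1,w_i+1]$. Its absolute value is therefore at most $2(w_i+1)$. It follows that $\langle\nabla F(y),y\rangle\ge F(y)-CN$. Fix $C_1\ge1$ so that $D:=C_1N$ satisfies
$$\langle\nabla F(y),y\rangle\ge F(y)+4N-D/2\qquad\text{for all }y. \tag{8}$$

**Lemma A.2.** *There are finitely many affine functions $\ell_j(y)=\langle\sigma_j,y\rangle+\ell_j(0)$ and signed coordinate vectors $a_j$ with the following properties. We have $\|\sigma_j\|\le3$ and $|\ell_j(0)|\le CN$, and one $\ell_j$ is identically zero. Moreover,*
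$$|y_N|\le1\ \text{ and }\ \ell_j(y)\ge\max_{j'}\ell_{j'}(y)-\tfrac14\quad\Longrightarrow\quad\langle\nabla F(y),a_j\rangle\le-1 .$$

*Proof.* Assign a score to each dyadic subinterval of $[0,N]$ of length at least one. The root has score $\ell_{[0,N]}=0$. If $I$ has length at least two and midpoint $i$, its halves have scores
$$\ell_{I_{\rm left}}=\ell_I+1-\frac{y_i}{n_i^2},\qquad\ell_{I_{\rm right}}=\ell_I+1-\frac{w_i-y_i}{n_i^2}.$$
Call the functions $0$, $y_i-w_i-1$ and $-y_i-1$, for $1\le i\le N$, *walls*. An index $j$ consists of an interval and a wall, and $\ell_j$ is the sum of the score and the wall. Then $\|\sigma_j\|\le1+\sum_l l^{-2}\le3$ and $|\ell_j(0)|\le Cn^3\le CN$. The root and the zero wall give $\ell_j\equiv0$.

For the wall $y_i-w_i-1$, take $a_j=-\mathbf e_i$. For the wall $-y_i-1$, take $a_j=\mathbf e_i$. For the zero wall, take $a_j=\mathbf e_i$, where $i$ is the midpoint of $I$, or its right endpoint if $I$ has length one.

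Suppose that $\ell_j(y)$ is within $\frac14$ of the maximum. Then its score and its wall are each within $\frac14$ of their own maxima. If the wall is not the zero wall, its value is at least $-\frac14$. So $y_i\ge w_i+\frac34$ or $y_i\le-\frac34$, respectively, and (7) applies.

If it is the zero wall, every wall is at most $\frac14$. Hence $-\frac54\le y_l\le w_l+\frac54$ for all $l$, and passing from an interval to one of its halves raises the score by at most $\frac94$. There are two cases.

*The interval has length at least two and midpoint $i$.* Neither half beats its score by more than $\frac14$. Thus $\frac34\le y_i\le w_i-\frac34$, and (7) applies.

*The interval is $I=[i-1,i]$.* Let $l\in\{i-1,i\}\setminus\{0,N\}$. Then $l$ is the midpoint of an ancestor $J$ lying $n_l$ levels above $I$. Put $Y=y_l$ if $l=i$, and $Y=w_l-y_l$ if $l=i-1$. Then
$$-\tfrac14\le\ell_I-\ell_J\le1-Y/n_l^2+\tfrac94(n_l-1),$$
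so $Y\le3n_l^3\le w_l-1$. This gives $y_i\le w_i-1$ and $y_{i-1}\ge1$. At the ends of the chain, the same bounds follow from $|y_N|\le1$ and $y_0=1$. Again (7) applies. ∎

#### Step 3. Turning the scores into distances

We work in $\mathbb R^{2N+3}$ with coordinates $x=(t,s,x')$, where $x'=(y,z,z_0)\in\mathbb R^N\times\mathbb R^N\times\mathbb R$. Define
$$\|x\|_A^2=\|(t,s)\|_{A_0}^2+\sum_{i=1}^N\|(y_i,z_i)\|_{A_0}^2+z_0^2,\qquad \tau=\tau(x)=\|(s,y_N,z,z_0)\| .$$
The matrix $A$ has condition number $\kappa$. We use the same letter for its restriction to the block $x'$.

For each index $j$, let
$$\xi_j=\Big(a_j,\ \frac{a_j-\sigma_j}{\sin\theta},\ \zeta_j\Big),$$
where the scalar $\zeta_j$ is chosen so that $\|\xi_j\|_A^2=M_0-2\ell_j(0)/D$. By Lemma A.2, this is possible for a sufficiently large constant $M_0$.

The $y$-block of $\xi_j$ is $a_j$, whereas the $y$-block of $A\xi_j$ is $\sigma_j$. Hence, for some constant $C_2\ge1$, we have $\|\xi_j\|\le C_2$ and
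$$\|x'-D\xi_j\|_A^2-\|x'\|_A^2=M_0D^2-2D\big(\ell_j(y)+\epsilon_j(x)\big),\qquad|\epsilon_j(x)|\le C_2\tau. \tag{9}$$

Set $\tau_0=1/(8C_2)$. Define $\Theta$ by $\Theta(0)=0$, with $\Theta'$ piecewise linear through
$$(\tau_0/4,0),\quad(\tau_0/2,1),\quad(\sqrt N,1),\quad(2\sqrt N,0)$$
and zero elsewhere. Then $\Theta\le2\sqrt N$, and $|\tau\Theta''(\tau)|\le2$ almost everywhere. For $\tau\ge\tau_0$,
$$\Theta(\tau)\ge\tfrac12\min\{\tau,\sqrt N\},\qquad\tau\Theta'(\tau)\le4\Theta(\tau). \tag{10}$$
Define
$$u_2(x)=F(y)-s\,\Theta(\tau),\qquad Q(x)=N\chi(u_2/N).$$
Since $|s|\le\tau$, the gradient of $u_2$ is $C$-Lipschitz and has norm at most $C\sqrt N$. The same two bounds follow for $\nabla Q=\chi'(u_2/N)\nabla u_2$.

**Lemma A.3.** *There is a constant $C_3\ge1$ such that the following hold for all $x$.*

1. *Let $p=(p_t,p_s,D\xi_j)$, where $p_s\ge C_3D$ and $j$ minimizes $\|x'-D\xi_j\|_A$. Then $\langle\nabla Q(x),x-p\rangle\ge Q(x)$.*
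2. *Let $p=(p_t,p_s,0)$, where $p_s\ge C_3\sqrt N$. Then $\langle\nabla Q(x),x-p\rangle\ge Q(x)-D\,\mathbf 1[\tau<\sqrt N]$.*

*Proof.* We have $|s|\tau\Theta'(\tau)\le4N$, so (8) gives
$$\langle\nabla u_2,x\rangle=\langle\nabla F,y\rangle-s\Theta-s\tau\Theta'\ge u_2-D/2 . \tag{11}$$
Whenever $-\langle\nabla u_2,p\rangle\ge D/2$, it follows that $\langle\nabla Q,x-p\rangle\ge\chi'(u_2/N)\,u_2\ge Q$.

For part 1, use $-\partial_su_2=\Theta+s^2\Theta'/\tau\ge\Theta$ to obtain
$$-\langle\nabla u_2,p\rangle\ge-D\langle\nabla F,a_j\rangle+p_s\Theta-C_2D\,\tau\Theta' .$$
Suppose $\tau\le\tau_0$. Then $|y_N|\le1$, and (9) shows that $\ell_j(y)$ is within $\frac14$ of the maximum. By Lemma A.2, the right side is at least $D-D/8$.

Suppose $\tau\ge\tau_0$. By (10) and $\|\nabla F\|_\infty\le C$, the right side is at least
$$-CD+(C_3-4C_2)D\tau_0/2,$$
provided $C_3\ge4C_2$. This exceeds $D/2$ when $C_3$ is large.

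For part 2, we have $-\langle\nabla u_2,p\rangle\ge p_s\Theta\ge0$. Together with (11) and $0\le\chi'\le1$, this settles the case $\tau<\sqrt N$. If $\tau\ge\sqrt N$, then $p_s\Theta\ge C_3N/2\ge D/2$, provided $C_3\ge C_1$. ∎

#### Step 4. Combining the two parts

Define the constants
$$\vartheta=\frac{1+\lambda/2}{1+\lambda}<1,\qquad c_*=\frac{c_1}2\min\{1,\vartheta^{-\beta}-1\}^2 .$$
Set
$$T=C_4N^{1/(2+2\beta)},\qquad T_1=(1+\lambda/2)T,\qquad \eta=\delta\sqrt{c_*/D}.$$
Since $\delta\le T^{-\beta}$, we have $\eta\sqrt N\le C_4^{-\beta}$ and $\eta D\le\sqrt{C_1}\,C_4^{-1-\beta}\,T$. We can therefore fix $C_4$, independently of $N$, so that
$$\begin{gathered}T\ge\max\{1/\beta,\,1/\vartheta\},\qquad C_3\eta\sqrt N\le1,\qquad C_3\eta D\le\mu T,\\ (M_0+2C_2)\eta^2D^2<m_0(T_1-T)^2.\end{gathered} \tag{12}$$

The function and the target set are
$$G(x)=h(t,s)+\eta^2Q(x/\eta),$$
$$\tilde S=\{(\Gamma(r),0):1/\beta\le r\le T\}\ \cup\ \{(\Gamma(T_1),\eta D\xi_j)\}_j .$$
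Thus $\tilde S$ is the union of a segment and a finite set, and $\operatorname{dist}(0,\tilde S)\le\|\Gamma(1/\beta)\|\le C$. The function $G$ is nonnegative. Its gradient is bounded by $C$ and is $C$-Lipschitz.

**Lemma A.4.** *For every $x$ and every $A$-nearest point $p\in\tilde S$,*
$$\langle\nabla G(x),x-p\rangle\ge c_1G(x).$$
*In particular, taking $x=p$ shows that $G=0$ on $\tilde S$.*

*Proof.* The first two coordinates of $p$ are $\Gamma(r)$ for some $r$. By (5), either $r=T_1$, or $r$ is the point of $[1/\beta,T]$ nearest to $r_*$. Lemma A.1 therefore applies to $h$.

By (12), Lemma A.3 applies to the pair $x/\eta$, $p/\eta$. Adding the two inequalities proves the claim, unless $p$ lies on the segment and $\tau(x)<\eta\sqrt N$. In that case the inequality for $\eta^2Q(\cdot/\eta)$ has a deficit of at most $\eta^2D=c_*\delta^2$. We show that the extra term in Lemma A.1 covers it.

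Take the index $j$ with $\ell_j\equiv0$. By (9) and (12),
$$\|x'-\eta D\xi_j\|_A^2-\|x'\|_A^2\le(M_0+2C_2)\eta^2D^2<m_0(T_1-T)^2 .$$
If $r_*\ge T_1$, then $r=T$ and $(r_*-T)^2-(r_*-T_1)^2\ge(T_1-T)^2$. By (5), the target $(\Gamma(T_1),\eta D\xi_j)$ would then be strictly nearer than $p$. Hence $r_*<T_1$.

Since $|s|\le\tau(x)\le1$, this implies $t<\vartheta T-1$, and we also have $\omega(s)=0$. Using $\vartheta T\ge1$, we obtain
$$u_1=\rho(t)-\delta\ge(\vartheta T)^{-\beta}-\delta\ge(\vartheta^{-\beta}-1)\delta .$$
The extra term in Lemma A.1 is therefore at least $c_*\delta^2$. ∎

Let $\Pi_k$ be the coordinate projection that keeps $t,y_1,\dots,y_k$, and put $\epsilon_0=\eta\tau_0/4$. The functions $\omega,\Theta,\Psi,\phi_i$ vanish near zero, and $F\ge N$. Therefore, for $1\le k\le N$,
$$\|(I-\Pi_{k-1})x\|<\epsilon_0\quad\Longrightarrow\quad G=G\circ\Pi_k\text{ near }x\ \text{ and }\ G(x)\ge\frac{\eta^2N}2 . \tag{13}$$
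By the choice of $T$ and $\eta$,
$$1\ge\frac{\eta^2N}2=\frac{c_*\delta^2}{2C_1}\ge cN^{-\beta/(1+\beta)}=cN^{-1/\nu}. \tag{14}$$

#### Step 5. Hiding the coordinates

Let $U\in\mathbb R^{d\times(2N+3)}$ have orthonormal columns. By Lemma A.4, the function $G(U^\top x)$ satisfies (1) with $c_2=0$, target set $U\tilde S$ and metric $UAU^\top+I-UU^\top$. This metric has condition number $\kappa$.

We next make queries of large norm uninformative. Fix a smooth $\iota:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Let $\bar R=C_5T\ge1$, with $C_5$ large enough that $\tilde S$ lies in the ball of radius $\bar R$ about the origin. Define
$$f_U(x)=\iota(\|x\|/\bar R)\,G(U^\top x)+Z(x),\qquad Z(x)=(\|x\|-\bar R)_+^2 .$$
We have $G\le C\bar R$ on the ball of radius $3\bar R$, so $\nabla f_U$ is $C$-Lipschitz.

For $p\in U\tilde S$ we have $\langle\nabla Z(x),x-p\rangle\ge2Z(x)$. The derivative of the cutoff contributes at least $-C\bar R$ to $\langle\nabla f_U(x),x-p\rangle$, with $C$ independent of $C_5$. This contribution occurs only where $Z(x)\ge\bar R^2$, so for large $C_5$ it is absorbed by one copy of $Z$. Thus $f_U$ satisfies (1) with the same metric and target set, and its minimum is zero.

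Draw $U$ uniformly at random. Consider an auxiliary run of the algorithm in which the $k$th query is answered with $G\circ\Pi_k$ in place of $G$. Denote its queries by $x^1,\dots,x^K$ and its output by $x^{K+1}$.

The point $x^k$ depends only on the algorithm's random seed and on $U\Pi_{k-1}$. Given these, each remaining column of $U$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. By Markov's inequality,
$$\Pr\Big[\|x^k\|\le3\bar R,\ \|(I-\Pi_{k-1})U^\top x^k\|\ge\epsilon_0\Big]\le\frac{9\bar R^2(2N+3)}{(d-N)\,\epsilon_0^2}\le\frac{CN^3}{d-N}.$$
The last step uses $\bar R^2/\epsilon_0^2\le CNT^2/\delta^2\le CN^2$.

For $d\ge CN^4$, with probability at least $\frac12$ none of these $K+1\le N$ events occurs. In that case (13) and the cutoff show that every auxiliary answer agrees with the true oracle for $f_U$. By induction, the two runs coincide.

If $\|\hat x\|\le2\bar R$, then (13) gives $f_U(\hat x)\ge\eta^2N/2$. Otherwise $f_U(\hat x)\ge\bar R^2\ge1$. By (14), $f_U(\hat x)\ge cK^{-1/\nu}$ in both cases. Averaging over $U$ gives a fixed $U$ for which this holds with probability at least $\frac12$.

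Finally, let $\bar C$ be a constant bounding both the Lipschitz constant of $\nabla f_U$ and $\operatorname{dist}(0,U\tilde S)$. The functions $LR^2\bar C^{-3}f_U(\bar Cx/R)$ have parameters $L$ and $R$, and give the stated bound. ∎

Corollary 2.3 follows by combining Theorems 2.1 and 2.2.

## B Proofs from Section 2.3

### B.1 Proof of Theorem 2.4

Choose orthonormal coordinates $(u,w)$ in the plane spanned by $g$ and $v$ such that
$$-v=(\sin\tfrac\varphi2,\ \cos\tfrac\varphi2),\qquad g=(\sin\tfrac\varphi2,\ -\cos\tfrac\varphi2).$$
The function will not depend on the other coordinates. Put $\mu=\tan\frac\varphi2$, and fix the following smooth functions:

- $\psi\ge1$ on $\mathbb R$, with $\psi(w)=1$ for $w\le0$ and $\psi(w)=w$ for $w\ge2$.
- $\iota_1$ is nondecreasing on $[0,\infty)$, vanishes to infinite order at $0$, is positive elsewhere, and equals $1$ on $[\frac12,\infty)$.
- $\iota_2$ is nondecreasing, equals $0$ on $[0,2]$, and equals $1$ on $[3,\infty)$.

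With $\xi=|u|/(\mu\psi(w))$, define
$$\tilde f(u,w)=|u|^{c_1}\,\iota_1(\xi)\Big[\iota_2(\xi)+\big(1-\iota_2(\xi)\big)\psi(w)^{-b-c_1}\Big].$$
This function is smooth and nonnegative, and it vanishes exactly on $\{u=0\}$. The factor multiplying $|u|^{c_1}$ is nondecreasing in $|u|$. Hence $u\,\partial_u\tilde f\ge c_1\tilde f$, which is (1) with $A=I$ and $c_2=0$.

We check that the Hessian is bounded.

- Where $\xi\ge3$, the function is $|u|^{c_1}$ and $|u|\ge3\mu$.
- Where $\xi\le3$ and $w\ge2$, it is a sum of two smooth homogeneous functions of degrees $c_1$ and $-b$. Both degrees are less than two.
- The region $\xi\le3$, $0\le w\le2$ is compact, and for $w\le0$ the function does not depend on $w$.

If $\varphi\ge\pi/3$, then $\mu\in[1/\sqrt3,1]$ and $b\le2$, so these bounds are uniform.

At $-rv$ with $r\ge3$, we have $w>2$ and $\xi=1$. Near such a point $\tilde f=u^{c_1}w^{-b-c_1}$. Its gradient there is a positive multiple of $(c_1/\mu,\,-b-c_1)$. Since $b+c_1=c_1/\mu^2$, this is a positive multiple of $g$.

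Set $f=\mu^{-c_1}\cos^b(\varphi/2)\,\tilde f$. The normalizing factor is at most $\sqrt3$ when $\varphi\ge\pi/3$. Then $f(-rv)=r^{-b}$, and differentiating in $r$ determines the length of the gradient. The distance to $S$ is $|u|=r\sin\frac\varphi2$. ∎

### B.2 Proof of Corollary 2.5

Let $\mathbf e_{\min}$ and $\mathbf e_{\max}$ be unit eigenvectors for the extreme eigenvalues of $H$. Take
$$g\propto\sqrt\kappa\,\mathbf e_{\min}+\mathbf e_{\max},\qquad v=Hg/\|Hg\|.$$
The angle between these vectors is $\theta$. By Theorem 2.4 and induction, $x^k=-r_kv$, where
$$r_0=3,\qquad r_{k+1}=r_k+C'\gamma^kr_k^{-b-1},\qquad C'=b\|Hg\|\sec\theta .$$
For bounded stepsizes, $r_{k+1}/r_k$ is bounded. By the mean value theorem, so is $r_{k+1}^{b+2}-r_k^{b+2}$. Hence
$$f(x^K)=r_K^{-b}=\Omega\big(K^{-b/(b+2)}\big)=\Omega\big(K^{-1/\nu}\big).$$
If the nondecreasing sequence $r_k$ were bounded, the recursion would force $\sum_k\gamma^k<\infty$. ∎

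### B.3 Proof of Corollary 2.6

Take $v=(1,\dots,1)/\sqrt d$ and $g\propto(d,1,\dots,1)$. Then
$$\sec\varphi=\frac{\sqrt d\,\sqrt{d^2+d-1}}{2d-1}\ge\frac{\sqrt d}2\ge2 .$$
Thus $\varphi\ge\pi/3$, $L=O(1)$ and $b\le8/\sqrt d$.

Suppose that all gradients seen so far are positive multiples of $g$. Then Adam's first moment and the coordinatewise square root of its second moment are also positive multiples of $g$. Their coordinatewise ratio is a positive multiple of $v$, and so is the sign of the gradient.

By induction, both methods have $x^k=-r_kv$ with $3\le r_k\le3+k\sqrt d$. Therefore
$$\frac{f(x^K)}{f(x^0)}=\Big(\frac{r_K}3\Big)^{-b}\ge(1+K\sqrt d)^{-8/\sqrt d}.$$
Finally, $f(x^0)=3^{-b}\ge\frac19$ and $R=3$. Theorem 2.1 with $\kappa=1$ shows that gradient descent halves the loss in $O(c_1^{-2})$ steps. ∎
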